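# Transient Throughput of the Finite-Memory Mechanism for Base Station Association in Downlink OFDMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Garcia proposed a mechanism in which $N$ users choose among $W$ base stations by sampling from their last $M$ replies. For $M\ge N$ it eventually reaches an equilibrium with at least half of the optimal throughput. We ask what it delivers in the meantime, assuming fixed channels, truthful reports and no switching costs. The answer depends on which better reply a user stores. If it stores a best reply and $M\ge N$, the expected throughput, averaged over any period much longer than $M$, is at least $(1-o(1))/\ln W$ of the optimum as $W\to\infty$. This is tight, including the leading constant: some single-channel networks stay at this level from round $2M$ to round $\exp(M/\ln^3W)$. If it stores a uniformly random better reply, the guarantee is $1/(W+1)$. For $M\ge W^6$ this is tight up to a polylogarithmic factor, up to round $\exp(M/W^5)$. Storing the better reply with the largest mean utility gives an averaged guarantee of $1/8$ for $M\ge N\ge2$.

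**Index Terms:** Base Station Association, OFDMA, Better-Reply Dynamics, Submodularity, Price of Anarchy, Convergence Time

## I. Introduction

We study a downlink OFDMA network in which $N$ users choose among $W$ base stations (BSs) that transmit on disjoint bands. In the design of Hong and Garcia [1], every BS allocates its resources optimally and charges Vickrey–Clarke–Groves (VCG) taxes. The resulting association game has pure Nash equilibria (NEs), and each of them achieves half of the optimal throughput.

To find an NE, every user keeps its last $M$ replies in a memory and connects to a BS drawn from that memory. For $M\ge N$, this process converges with probability one.

The network carries traffic while the process runs. For three reasons, the equilibrium guarantee says little about this period.

1) The convergence theorem gives no bound on its length.

2) All users move at once, so the throughput can fall from one round to the next.

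3) A reply is computed against one random association and used against others. It may have looked good only because its BS happened to be empty.

This leads to our question: *what fraction of the optimal throughput does the mechanism deliver before it converges?*

### A. Literature Review

The factor $1/2$ in [1] comes from Vetta's theorem on valid utility games [2]. Welfare away from equilibrium has been studied for other dynamics. When utilities are marginal contributions, one randomly chosen best response per step brings the expected welfare close to the $1/2$ guarantee in polynomially many steps [3], [4]. No-regret play achieves the same factor on average [5]. Non-convergent sequential best responses are treated in [6], [7]. These arguments need either one mover at a time or small regret, and the mechanism of [1] ensures neither. A centralized algorithm can achieve $1-1/e$ [8].

Replying to a random sample of past play is a classical learning model [9], [10], studied mainly for its convergence and equilibrium selection. Herding caused by stale information is well known in load balancing [11], and our bad networks exploit a related effect. We know of no earlier throughput bound for the mechanism of [1] before convergence.

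Our main lemma combines two existing ideas. The first is that conditioning on a few coordinates makes a measure of small relative entropy nearly a product measure [12]. Kozma and Samotij [13] use this for lower tails. The second is to accept elements online with probabilities tuned to give prescribed marginals, as in [14].

### B. Contributions

All guarantees below concern the expected throughput averaged over $T\gg M$ consecutive rounds.

- For best replies we prove the guarantee $(1-\epsilon)/(\ln W+N/M+C_\epsilon)$ in every network (Theorem 1). For $M\ge N$ we match it, including the leading constant, in networks with one channel per BS (Theorem 2). In these networks convergence takes more than $\exp(M/\ln^3W)$ rounds with probability tending to one.
- For uniformly random better replies we prove the guarantee $1/(W+1)$ (Theorem 3). For $M\ge W^6$ we match it up to a polylogarithmic factor (Theorem 4).
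- We give a third way of selecting a better reply, whose guarantee is a constant for $M\ge N\ge2$ (Theorem 5).

Section II states the model. Section III treats best replies, and Section IV treats the other two rules. Sections V and VI discuss the results and conclude. The longer proofs are in the Appendix.

*Notations:* Bold letters denote vectors, and $\mathbf a[i]$ is the $i$th entry of $\mathbf a$. For a subset $A$ of an ordered set, $A_{<e}$ consists of the elements of $A$ that precede $e$. A family of sets is *down-closed* if it contains all subsets of its members. Relative entropy is written $\mathrm{KL}(\cdot\|\cdot)$.

## II. System Model and Problem Formulation

### A. The Association Game

Let $W\ge2$. For a set $S$ of users, let $R_w(S)$ be the optimal weighted throughput of BS $w$ when it serves $S$. The BS may use channel assignment with equal powers (CA) or joint channel assignment and power allocation (CAPA). In both cases $R_w(\emptyset)=0$, and $R_w$ is nondecreasing and submodular [1, proof of Theorem 3]. Thus
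$$\Delta_w(i\mid S)\triangleq R_w(S\cup\{i\})-R_w(S)$$
is nonnegative and nonincreasing in $S$.

If BS $w$ has one channel, CA and CAPA coincide, and $R_w(S)$ is the largest rate of a user in $S$. Any nonnegative rates can be realized by suitable channel gains.

An association profile $\mathbf a$ assigns the set $\mathcal N_w(\mathbf a)$ of users to BS $w$. Its throughput is $R(\mathbf a)=\sum_wR_w(\mathcal N_w(\mathbf a))$, and $R^*>0$ is the maximum throughput. After the VCG tax, the utility that user $i$ would obtain at BS $w$ is
$$X_{iw}(\mathbf a)=\Delta_w\big(i\mid \mathcal N_w(\mathbf a)\setminus\{i\}\big).$$
Its set of better replies is $BR_i(\mathbf a)=\{w: X_{iw}(\mathbf a)>X_{i,\mathbf a[i]}(\mathbf a)\}$. Throughout, channels are fixed, reports are truthful and switching costs are zero.

### B. The Mechanism

The profile $\mathbf a^{(0)}$ is given. In round $t\ge0$, each user $i$ *stores* a BS $c_i^{(t)}\in BR_i(\mathbf a^{(t)})$. If this set is empty, it stores its current BS.

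For $t\ge1$, let $m_t=\min\{t,M\}$ and $I_t=\{t-m_t,\dots,t-1\}$, and put
$$x_{iw}^{(t)}=\frac1{m_t}\big|\{s\in I_t: c_i^{(s)}=w\}\big|.$$
Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the users independently set $\mathbf a^{(t)}[i]=w$ with probability $x_{iw}^{(t)}$.

The mechanism in [1] stops when one profile occurs in $M+1$ consecutive rounds. That profile is then an NE and all memories are constant, so we may let the process run forever.

We consider three rules for choosing from a nonempty better-reply set.

- The **best-reply rule** maximizes $X_{iw}(\mathbf a^{(t)})$. This is the description in the text of [1, Section IV].
- The **uniform rule** chooses uniformly at random. This is step S3-1 of the tabulated mechanism in [1], with its random choice taken to be uniform.
- The **mean rule** maximizes $\bar X_{iw}^{(t)}\triangleq\mathbb E[X_{iw}(\mathbf a^{(t)})\mid\mathcal F_t]$ over the better replies.

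Ties are broken arbitrarily.

We will repeatedly use the following fact. If $s\in I_t$ and $s\ge1$, then the rounds of $I_t$ before $s$ belong to $I_s$, and $m_s\le m_t$. Hence
$$\frac1{m_t}\big|\{s'\in I_t: s'<s,\ c_j^{(s')}=w\}\big|\le x_{jw}^{(s)}.\tag{1}$$

### C. The Performance Measure

Let $\rho_t=\mathbb E[R(\mathbf a^{(t)})]/R^*$. We write $\bar\rho$ for the average of $\rho_t$ over an arbitrary block of $T>M$ consecutive rounds $t\ge1$.

Suppose that $\alpha,\beta\ge0$ satisfy
$$\rho_t\ge\alpha-\frac\beta M\sum_{s\in I_t}\rho_s\qquad\text{for all }t>M.\tag{2}$$
Summing over the last $T-M$ rounds of the block gives
$$\bar\rho\ge\Big(1-\frac MT\Big)\frac{\alpha}{1+\beta}.\tag{3}$$
Each of our guarantees is obtained by proving an inequality of the form (2).

Fix an optimal profile $\mathbf o$, and let $r_i=\Delta_{\mathbf o[i]}\big(i\mid\{j<i:\mathbf o[j]=\mathbf o[i]\}\big)$. Then $\sum_ir_i=R^*$.

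**Lemma 1.** *Every profile $\mathbf a$ satisfies*
$$R(\mathbf a)\ge\sum_{i:\,\mathbf a[i]=\mathbf o[i]}r_i,\tag{4}$$
$$R^*-R(\mathbf a)\le\sum_i\min\{r_i,X_{i,\mathbf o[i]}(\mathbf a)\},\tag{5}$$
$$R^*-2R(\mathbf a)\le\sum_{i:\,\mathbf o[i]\in BR_i(\mathbf a)}\min\{r_i,X_{i,\mathbf o[i]}(\mathbf a)\}.\tag{6}$$

*Proof:* For (4), add the users of $\mathcal N_w(\mathbf a)\cap\mathcal N_w(\mathbf o)$ to the empty set in increasing order. User $i$ contributes at least $r_i$.

For (5), add the users of $\mathcal N_w(\mathbf o)$ to $\mathcal N_w(\mathbf a)$ in increasing order. User $i$ contributes at most $\min\{r_i,X_{iw}(\mathbf a)\}$, and the final value is at least $R_w(\mathcal N_w(\mathbf o))$.

The terms of (5) omitted in (6) sum to at most $\sum_iX_{i,\mathbf a[i]}(\mathbf a)$. By submodularity this is at most $R(\mathbf a)$. ∎

## III. The Best-Reply Rule

### A. A Logarithmic Guarantee

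**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Under the best-reply rule, for every network, initial profile and $M\ge1$,*
$$\bar\rho\ge\Big(1-\frac MT\Big)\frac{1-\epsilon}{\ln W+N/M+C_\epsilon}.$$

A user chooses among only $W$ BSs, so the lucky event behind a stored reply rarely has probability much below $1/W$. The next lemma shows that such events can be made to hold simultaneously after thinning the replies by a logarithmic factor.

Let $\mathcal E$ be a finite ordered set. For $y>0$, let $\Pi_y$ contain each element of $\mathcal E$ independently with probability $1-e^{-y}$.

**Lemma 2.** *For every $\epsilon\in(0,1/4)$ there is $\Lambda_\epsilon$ such that the following holds for all $\mathcal E$, all $y\in(0,1]$ and all $\Lambda\ge\Lambda_\epsilon$. Suppose that each $e\in\mathcal E$ has a down-closed family $\mathcal D_e$ with*
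$$\Pr[(\Pi_y)_{<e}\in\mathcal D_e]\ge \exp(-\Lambda).$$
*Then there is a random set $A\subseteq\Pi_y$ such that $A_{<e}\in\mathcal D_e$ for all $e\in A$, and $\Pr[e\in A]=(1-3\epsilon)y/\Lambda$ for all $e\in\mathcal E$.*

The proof is in Appendix A.

*Proof of Theorem 1:* It suffices to prove the bound with numerator $1-4\epsilon$, for $\epsilon<1/4$.

**Step 1) Discarding very lucky replies.** For $s\ge1$, let
$$G_{iw}^{(s)}(v)=\Pr[X_{iw}(\mathbf a^{(s)})\ge v\mid\mathcal F_s].$$
Call the pair $(s,i)$ *typical* if $G_{iw}^{(s)}(X_{iw}(\mathbf a^{(s)}))\ge\epsilon/W$ for every $w$. For one $w$ this fails with probability at most $\epsilon/W$. So $(s,i)$ is typical with probability at least $1-\epsilon$.

Let $V_{s,i}=X_{i,c_i^{(s)}}(\mathbf a^{(s)})$ if $(s,i)$ is typical, and $V_{s,i}=0$ otherwise. The stored BS maximizes the user's utility over all BSs, so (5) gives
$$\mathbb E\sum_iV_{s,i}\ge(1-\epsilon-\rho_s)R^*.\tag{7}$$

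**Step 2) The value of the stored replies.** Fix $t>M$, the history $\mathcal F_t$ and a BS $w$. Let $\mathcal E$ consist of the typical pairs $e=(s,i)$ with $s\in I_t$ and $c_i^{(s)}=w$, ordered lexicographically. Write $u(A)$ for the set of users that occur in $A\subseteq\mathcal E$. Set $y=1/M$ and
$$\mathcal D_e=\{A\subseteq\mathcal E_{<e}:\Delta_w(i\mid u(A))\ge V_e\}.$$
This family is down-closed.

With probability at least $\exp(-1-N/M)$, the set $\Pi_y$ contains no pair of user $i$ and no pair of round $s$. The other predecessors of $e$ are independent of this event. By (1), they contribute each user $j\ne i$ independently with probability at most $x_{jw}^{(s)}$. This set of users is therefore stochastically dominated by the one in the definition of $G_{iw}^{(s)}$. Hence
$$\Pr[(\Pi_y)_{<e}\in\mathcal D_e]\ge \exp(-1-N/M)\,G_{iw}^{(s)}(V_e)\ge \exp(-\Lambda),$$
where
$$\Lambda=\ln W+N/M+\max\{\Lambda_\epsilon,\,1+\ln(1/\epsilon)\}.$$

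Let $A$ be given by Lemma 2. Adding its elements in order shows that $R_w(u(A))\ge\sum_{e\in A}V_e$. Moreover, $u(A)\subseteq u(\Pi_y)$, and $u(\Pi_y)$ contains each user $j$ independently with probability at most $x_{jw}^{(t)}$. Therefore
$$\mathbb E\big[R_w(\mathcal N_w(\mathbf a^{(t)}))\mid\mathcal F_t\big]\ge\frac{1-3\epsilon}{M\Lambda}\sum_{e\in\mathcal E}V_e.$$

**Step 3) Averaging.** Sum over $w$, take expectations and apply (7). This gives (2) with $\beta=(1-3\epsilon)/\Lambda$ and $\alpha=(1-\epsilon)\beta$. Since $\alpha/(1+\beta)\ge(1-4\epsilon)/(\Lambda+1)$, the theorem follows from (3). ∎

### B. Tightness

We first explain informally where the logarithm comes from.

**Example 1.** Each of $Q$ users has a private BS with rate $1$. There are also $L$ shared single-channel BSs, at which every user has a slightly larger rate. If the memories are spread evenly over the shared BSs, about $Le^{-Q/L}$ of them are empty in each round. For $Q$ somewhat below $L\ln L$, almost every round has an empty shared BS. The private BSs are then almost never stored, and the throughput is about $L$ instead of at least $Q$. ∎

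For a proof, we must show that the mechanism enters such a state and that users do not gradually capture the shared BSs one by one.

**Theorem 2.** *For every $\epsilon>0$ and all sufficiently large $W$, there is a network with $W$ single-channel BSs, $N<W$ users and an initial profile with the following property. Under the best-reply rule, for every $M\ge N$,*
$$\rho_t\le\frac{1+\epsilon}{\ln W}\qquad\text{whenever }2M\le t\le\exp(M/\ln^3W).$$

Let $L$ be a large integer, and set
$$\ell=\ln L,\qquad n=\lceil\ell^3\rceil,\qquad\gamma=L^{-2},\qquad\eta=\frac{7\ln n}{n}.$$
The network has $L$ BSs called *hubs*. Its users are $Q\le L\ell$ *clients* and $n$ *guards* for each hub. Every user also has its own *home* BS, where it starts. Given numbers $0<v_h\le1+\gamma$, the nonzero rates are listed in Table I.

**Table I. Rates in the hub network**

| User | Rate at its own home | Rate at hub $h$ |
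|---|---|---|
| Any client | $1$ | $v_h$ |
| A guard of hub $h$ | $\gamma$ | $v_h+2\gamma$ |

Given $W$, we take the largest $L$ for which the network has at most $W$ BSs, and add BSs at which all rates are zero. Then $W=O(nL)$, $\ln W=(1+o(1))\ell$ and $n\le\ln^3W$.

Call a hub *unguarded* in a round if none of its guards is there. Under each of our rules the following hold.

- A guard stores its hub if no other guard is there, since its utility at the hub is then at least $2\gamma$. Otherwise it stores its home.
- A client stores a hub only when the hub is unguarded, since its utility there is otherwise zero.

Let $Y_t$ be the number of hubs with no user in round $t$.

**Lemma 3.** *Let $L$ be large and $M\ge N$.*

*(a) With probability at least $1-L^{-2}$, the following holds for all $M\le t\le e^{M/n}$ and all hubs $h$. Every user $i$ has $x_{ih}^{(t)}\le\eta$, and $h$ is unguarded in at most $\eta M$ rounds of $I_t$.*

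*(b) If $x_{ih}^{(t)}\le\eta$ for all users $i$ and hubs $h$, then*
$$\mathbb E\Big[\frac1{1+Y_t}\,\Big|\,\mathcal F_t\Big]\le\frac6L\exp\Big(\frac{n\eta+Q/L}{1-\eta}\Big).$$

The proof is in Appendix B.

*Proof of Theorem 2:* Fix $\delta\in(0,1)$ with $1/(1-\delta)<1+\epsilon$. Take $v_h=1+\gamma$ for all $h$, and $Q=\lfloor(1-\delta)L\ell\rfloor$.

A client stores its home in round $s$ only if $Y_s=0$. The bound in Lemma 3(b) equals $L^{-\delta+o(1)}$. Thus
$$\Pr[Y_s=0]\le L^{-\delta/2}+L^{-2}\qquad\text{for }M\le s\le e^{M/n}.$$
For $2M\le t\le e^{M/n}$, the same expression bounds the probability that a given client is at home in round $t$. Hence
$$\mathbb E[R(\mathbf a^{(t)})]\le L(1+3\gamma)+nL\gamma+Q(L^{-\delta/2}+L^{-2})=(1+o(1))L.$$
On the other hand, $R^*\ge Q=(1-\delta-o(1))L\ln W$. ∎

Every NE has throughput at least $R^*/2$ by (6). Markov's inequality now bounds the speed of convergence.

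**Corollary 1.** *In the setting of Theorem 2, the probability that the mechanism has stopped by round $\exp(M/\ln^3W)$ is at most $2(1+\epsilon)/\ln W$.*

In this network $R^*=(1+o(1))Q$, so the initial profile is almost optimal. The loss is created by running the mechanism.

## IV. Other Ways of Selecting a Better Reply

### A. The Uniform Rule

**Theorem 3.** *Under the uniform rule, for every network, initial profile and $M\ge1$,*
$$\bar\rho\ge\Big(1-\frac MT\Big)\frac1{W+1}.$$

*Proof:* If $\mathbf o[i]\in BR_i(\mathbf a^{(s)})$, then user $i$ stores $\mathbf o[i]$ with probability at least $1/(W-1)$. For $t>M$, (4) and (6) give
$$R^*\rho_t\ge\frac1M\sum_{s\in I_t}\sum_ir_i\Pr\big[c_i^{(s)}=\mathbf o[i]\big]\ge\frac{R^*}{M(W-1)}\sum_{s\in I_t}(1-2\rho_s).$$
Now apply (3). ∎

One might hope that random selection removes the herding in Example 1. However, a user can then wander among many nearly worthless BSs, each of which is a better reply only while it is empty.

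**Theorem 4.** *There is an absolute constant $C$ such that, for all sufficiently large $W$, some network with $W$ single-channel BSs, $N<W$ users and an initial profile has the following property. Under the uniform rule, for every $M\ge W^6$,*
$$\rho_t\le\frac{\ln^CW}{W}\qquad\text{whenever }MW\le t\le\exp(M/W^5).$$

The proof is in Appendix C. Users whose rates are all zero do not affect the others. By adding such users one can make $N=W^6$, and the bound then holds for every $M\ge N$.

### B. The Mean Rule

Both losses come from replies that are good in one round but poor on average. Ranking the better replies by their mean utility removes the dependence on $W$.

**Theorem 5.** *Let $M\ge2$ and $\kappa=(1-1/M)^N$. Under the mean rule, for every network and initial profile,*
$$\bar\rho\ge\Big(1-\frac MT\Big)\frac{3\kappa}{4+8\kappa}.$$
*The last fraction is at least $1/8$ for $M\ge N\ge2$, and it tends to $1/4$ as $M/N\to\infty$.*

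*Proof:* Fix $s\ge1$ and condition on $\mathcal F_s$. Let $\zeta_i$ be the expected contribution of user $i$ to the right side of (6) at $\mathbf a^{(s)}$. Suppose that $r_i>0$. Then $\mathbf o[i]$ is a better reply with probability at least $\zeta_i/r_i$, and $\bar X^{(s)}_{i,\mathbf o[i]}\ge\zeta_i$. Hence
$$\mathbb E\big[\bar X^{(s)}_{i,c_i^{(s)}}\mid\mathcal F_s\big]\ge\zeta_i^2/r_i\ge\zeta_i-r_i/4.$$
The final bound also holds when $r_i=0$. By (6),
$$\mathbb E\sum_i\bar X^{(s)}_{i,c_i^{(s)}}\ge(3/4-2\rho_s)R^*.\tag{8}$$

Now fix $t>M$ and $\mathcal F_t$. Each user $j$ draws a uniform round $\sigma_j\in I_t$ and connects to $c_j^{(\sigma_j)}$. Mark each user independently with probability $\theta=1-1/M$. Add the marked users to their BSs in order of $\sigma_j$. Their marginal contributions sum to at most $R(\mathbf a^{(t)})$.

User $i$ is the only marked user that draws $s$ with probability
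$$\frac\theta M\Big(1-\frac\theta M\Big)^{N-1}\ge\frac\kappa M.$$
Condition on this event, and put $w=c_i^{(s)}$. By (1), each other user $j$ is added to $w$ before $i$ independently, with probability at most
$$\frac{\theta x_{jw}^{(s)}}{1-\theta/M}\le x_{jw}^{(s)}.$$
The expected contribution of $i$ is therefore at least $\bar X_{iw}^{(s)}$. Summing over $i$ and $s$ and using (8) gives (2) with $\alpha=3\kappa/4$ and $\beta=2\kappa$. ∎

## V. Discussions and Extensions

Theorems 1, 3 and 5 use only monotonicity and submodularity. They hold whenever each agent selects one resource, each resource has a normalized monotone submodular value, and utilities are marginal contributions.

The mean rule needs only local information. BS $w$ can maintain the numbers $x_{jw}^{(t)}$ if users notify it when they store it. Under CA, it can compute $\bar X_{iw}^{(t)}$ exactly by sorting the gains on each channel. Under CAPA it would estimate the means by sampling, whereas Theorem 5 is stated for exact means.

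The networks in Theorems 2 and 4 are very large worst-case constructions. They do not conflict with the fast convergence observed in the simulations of [1].

## VI. Conclusion

The throughput of the finite-memory mechanism before convergence depends on which better reply is stored. For best replies and $M\ge N$, the worst-case time-averaged fraction of the optimum is $(1+o(1))/\ln W$. For uniform better replies and $M\ge W^6$, it is $1/W$ up to a polylogarithmic factor. Selecting by mean utility guarantees a constant for $M\ge N\ge2$.

We have not closed the polylogarithmic gap for the uniform rule or found the best constant for the mean rule. It is also open whether the guarantees hold in every round rather than on average.

## Appendix

### A. Proof of Lemma 2

We first prove a statement about a single down-closed family.

**Claim.** *For all $\epsilon\in(0,1)$ and $C>0$ there is $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$, and $\mathcal D$ is down-closed with $\Pr[\Pi_y\in\mathcal D]\ge \exp(-\Lambda)$, then some $B\subseteq\mathcal E$ satisfies*
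$$y|B|\le(1+\epsilon)\Lambda,\qquad\Pr[\Pi_{Cy/\Lambda}\setminus B\in\mathcal D]\ge1-\epsilon.$$

*Proof:* Let $\varphi(z)=z\ln z-z+1$. It is nonnegative, and it decreases on $[0,1]$ from $\varphi(0)=1$. Choose $\theta\in(0,1/2)$ with
$$(1-\theta)^3\varphi(\theta)\ge\frac1{1+\epsilon}.$$
Choose an integer $J>8C/(\theta^2\epsilon)$, and set $\Lambda_0=2JC/\theta^2$ and $\tau=C/(\theta\Lambda)$.

For a large integer $K$, let $\pi$ give mass $y/K$ to each element of $\mathcal E$ and the remaining mass to a blank symbol. Draw $\xi_1,\dots,\xi_K$ independently from $\pi$. Call a sequence *good* if its set of nonblank values lies in $\mathcal D$. As $K\to\infty$, this set converges in law to $\Pi_y$. So for large $K$ the sequence is good with probability at least $\exp(-\Lambda/(1-\theta))$.

Condition on the sequence being good. The conditioned sequence is exchangeable. Put
$$d_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi_{j+1}\mid\xi_1,\dots,\xi_j)\,\big\|\,\pi\big).$$
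The chain rule gives $\sum_{j<K}d_j\le\Lambda/(1-\theta)$. Exchangeability and convexity of relative entropy show that $d_j$ is nondecreasing. Hence
$$d_j\le d^*\triangleq\frac{\Lambda}{(1-\theta)^2K}\qquad\text{for }j\le\theta K.$$

Let $k=\lceil\tau K\rceil$, so that $k\le2\tau K$ for large $K$. Then $Jk\le\theta K$ and $kd^*\le8C/\theta$. Some $j\in\{0,k,\dots,(J-1)k\}$ therefore satisfies $d_{j+k}-d_j\le d^*/J$.

Given $\xi_1,\dots,\xi_j$, let $\nu$ be the joint law of the next $k$ draws, and let $q$ be their common marginal. We have
$$\mathrm{KL}(\nu\|q^{\otimes k})=\mathrm{KL}(\nu\|\pi^{\otimes k})-k\,\mathrm{KL}(q\|\pi).$$
Taking expectations,
$$\mathbb E\,\mathrm{KL}(\nu\|q^{\otimes k})=\sum_{l=j}^{j+k-1}(d_l-d_j)\le\frac{kd^*}J<\theta\epsilon.$$
Also $\mathbb E\,\mathrm{KL}(q\|\pi)\le d^*$. By Markov's inequality, some value of $(\xi_1,\dots,\xi_j)$ gives both
$$\mathrm{KL}(q\|\pi)\le\frac{d^*}{1-\theta},\qquad\mathrm{KL}(\nu\|q^{\otimes k})\le\epsilon.$$

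Fix this value, and let $B=\{e:q(e)<\theta y/K\}$. Then
$$\mathrm{KL}(q\|\pi)=\sum_z\pi(z)\,\varphi\Big(\frac{q(z)}{\pi(z)}\Big)\ge\frac{y|B|}K\varphi(\theta),$$
so $y|B|\le(1+\epsilon)\Lambda$.

Since $\mathcal D$ is down-closed, $\nu$ is supported on good sequences. Thus $k$ independent draws from $q$ are good with probability at least $\exp(-\mathrm{KL}(\nu\|q^{\otimes k}))\ge1-\epsilon$.

Move mass from $q$ to the blank symbol until $B$ has mass zero and every other element has mass $\theta y/K$. This cannot decrease the probability of a good sequence. Finally, let $K\to\infty$ along a subsequence on which $B$ is constant. The nonblank values converge in law to $\Pi_{\tau\theta y}\setminus B$, and $\tau\theta=C/\Lambda$. ∎

To prove Lemma 2, take $C=2/\epsilon$ and $\Lambda_\epsilon=\max\{\Lambda_0,C\}$. Apply the Claim to each $\mathcal D_e$ on the ground set $\mathcal E_{<e}$, obtaining a set $B_e$.

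Couple $O=\Pi_{Cy/\Lambda}$ with $\Pi_y$ so that $O\subseteq\Pi_y$. Each element lies in $O$ with probability
$$\omega=1-\exp(-Cy/\Lambda)\ge\frac{y}{\epsilon\Lambda}.$$

We construct $A\subseteq O$ in order. Suppose that the predecessors of $e$ have the required marginals, and let $p_e=\Pr[A_{<e}\in\mathcal D_e]$. The event $A_{<e}\in\mathcal D_e$ holds whenever $A_{<e}$ misses $B_e$ and $O_{<e}\setminus B_e\in\mathcal D_e$. Hence
$$p_e\ge1-(1+\epsilon)(1-3\epsilon)-\epsilon\ge\epsilon.$$

If $e\in O$ and $A_{<e}\in\mathcal D_e$, put $e$ into $A$ with probability $(1-3\epsilon)y/(\Lambda\omega p_e)$, which is at most $1$. Otherwise leave it out. The event $e\in O$ is independent of $A_{<e}$, so $\Pr[e\in A]=(1-3\epsilon)y/\Lambda$. ∎

### B. Proof of Lemma 3

**Step 1) Concentration.** Let $E_s$ be an event determined in round $s$, and let $q_s=\Pr[E_s\mid\mathcal F_s]$. Since $1+q\le4^q$ and $1-q/2\le2^{-q/2}$, both
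$$2^{\sum(\mathbf 1_{E_s}-2q_s)}\qquad\text{and}\qquad2^{\sum(q_s/2-\mathbf 1_{E_s})}$$
are supermartingales. Put $b_t=8\ln(L(t+1))$. On a fixed interval of rounds ending at $t-1$, each of the inequalities
$$\sum\mathbf 1_{E_s}\le2\sum q_s+b_t,\qquad\sum q_s\le2\sum\mathbf 1_{E_s}+2b_t\tag{9}$$
fails with probability at most $2^{-b_t}\le(L(t+1))^{-5}$.

Apply this to the events "hub $h$ is unguarded" and "guard $j$ is the only guard at its hub". There are at most $L^2$ such sequences of events, and $t$ intervals end at $t-1$. With probability at least $1-L^{-2}$, (9) therefore holds for all of them on all intervals. Assume this from now on.

**Step 2) Unguarded rounds.** Fix a hub, write $m=m_t$, and let $A$ be the number of unguarded rounds in $I_t$. All $n$ guards store the hub in each such round.

After the first $\lceil m\ln n/n\rceil$ of these rounds, (1) shows that every guard visits the hub with probability at least $\ln n/n$ in each remaining round of $I_t$. Each remaining round is then unguarded with conditional probability at most $1/n$. By (9),
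$$A\le\frac{m\ln n}n+1+\frac{2m}n+b_t.\tag{10}$$

**Step 3) Rounds with one guard.** Fix a guard $j$ of this hub, and let $x_s$ be its probability of visiting the hub in round $s$. Let $B$ count the rounds of $I_t$ in which $j$ is the only guard there. Then $mx_t=A+B$.

Set $t_0=\lceil\ell^2\rceil$. Round $0$ is unguarded, so every guard visits the hub with probability at least $1/t_0$ in rounds $1,\dots,t_0$. Over these rounds, the conditional probabilities that $j$ is the only guard sum to at most $t_0(1-1/t_0)^{n-1}\le1$.

We show by induction that $x_t\le1/2$ for $t_0<t\le e^{M/n}$. In a round $s$ with $t_0<s<t$, the conditional probability that $j$ is the only guard equals $x_s/(1-x_s)$ times the conditional probability that the hub is unguarded. This factor is at most $1$ by the induction hypothesis. Both parts of (9) now give
$$B\le2(1+2A+2b_t)+b_t.$$
Combining this with (10), for large $L$,
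$$x_t\le\frac{6\ln n}n+\frac{11b_t}{m_t}.$$

If $t_0<t\le M$, then $b_t/m_t=O(1/\ell)$, so $x_t\le1/2$. If $M\le t\le e^{M/n}$, then $M/n\ge L$ gives
$$b_t\le8(\ell+1+M/n)\le9M/n.$$
In this range $x_t\le\eta$, which completes the induction.

Since $A\le mx_t$, and clients store the hub only in unguarded rounds, part (a) follows.

**Step 4) Empty hubs.** Condition on $\mathcal F_t$. We have $\sum_{i,h}x_{ih}^{(t)}\le Ln\eta+Q$, and $1-x\ge e^{-x/(1-\eta)}$ for $0\le x\le\eta$. Jensen's inequality gives
$$\mu\triangleq\mathbb E[Y_t]\ge L\exp\Big(-\frac{n\eta+Q/L}{1-\eta}\Big).$$
The events that two distinct hubs are empty are negatively correlated, because $1-x-x'\le(1-x)(1-x')$ for each user. Thus $\mathrm{Var}(Y_t)\le\mu$. By Chebyshev's inequality,
$$\mathbb E\Big[\frac1{1+Y_t}\Big]\le\Pr[Y_t<\mu/2]+\frac2\mu\le\frac6\mu.$$
This proves (b). ∎

### C. Proof of Theorem 4

Use the hub network with
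$$v_1=1+\gamma,\qquad v_h=\gamma/h\ \ (h\ge2),\qquad Q=\Big\lfloor\frac{pL}{4000\ell}\Big\rfloor,$$
where $p=e^{-2n\eta}=n^{-14}$.

Given $\mathcal F_t$, let $P_t$ be the expected number of clients at home in round $t$, and let $D_t$ be the expected number of clients at hub $1$. All BSs other than the clients' homes contribute at most $2$ to the throughput in total. Hence
$$\mathbb E[R(\mathbf a^{(t)})]\le2+\mathbb E[P_t],\qquad R^*\ge Q.\tag{11}$$

**Step 1) Concentration.** We consider only rounds up to $T^*=\exp(M/L^5)$. Consider the events "hub $h$ is unguarded" and "client $i$ stores $w$", where $w$ is a hub or the client's home. There are at most $L^2$ such sequences of events.

On an interval of at most $2M$ rounds, the number of occurrences differs from the sum of the conditional probabilities by at most $M/L^2$, except with probability $2e^{-M/L^4}$. This is the Azuma–Hoeffding inequality. Since $M\ge L^6$, a union bound shows that all these estimates and Lemma 3(a) hold with probability at least $1-2L^{-2}$. We work on this event.

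Let $g_{h,s}$ be the conditional probability that hub $h$ is unguarded in round $s$. For $t\ge M$, Lemma 3 gives
$$\frac1M\sum_{s\in I_t}g_{h,s}\le2\eta,\qquad\mathbb E\Big[\frac1{1+Y_t}\,\Big|\,\mathcal F_t\Big]\le\frac{12}{pL}.\tag{12}$$

**Step 2) The hubs $2,\dots,L$.** Let $u_t$ be the maximum of $x_{ih}^{(t)}$ over clients $i$ and hubs $h\ge2$. Put $H_L=\sum_{j\le L}1/j$.

Fix a client and the positions of all other users in round $s\ge M$. The client has positive utility exactly at its home and at the hubs with no other user. List these BSs as $z_1,\dots,z_d$ in decreasing order of utility. Their utilities are distinct, and $d\ge1+Y_s$. Hub $1$, if listed, comes first, and the home precedes every other hub.

From a hub with zero utility, the client stores each listed BS with probability $1/d$. From $z_j$ with $j\ge2$, it stores each earlier listed BS with probability $1/(j-1)$. From $z_1$, it stores $z_1$.

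Call the client *wandering* if it is neither at home nor alone at hub $1$. For any listed BS, the probability that the client is wandering and stores that BS is at most
$$1/d+u_sH_L.\tag{13}$$

A hub $h\ge2$ can be stored only by a wandering client, and only if it is unguarded. We have $2\eta H_L\le1/2$ for large $L$. By (12), (13) and Step 1,
$$u_t\le\frac{13}{pL}+\frac12\max_{s\in I_t}u_s\qquad\text{for }t\ge2M.$$
Iterating gives $u_t\le27/(pL)$ for all $t\ge t_1\triangleq M(1+\lceil\log_2L\rceil)$.

For $s\ge t_1$, the conditional expectation of (13) is therefore at most $40\ell/(pL)$. By the choice of $Q$, the expected number of wandering clients that store their homes is at most $0.01$. The same bound holds for those that store hub $1$.

**Step 3) Departures from home.** Let $y_s$ be the number of clients that store their homes in round $s$. A client at home stores hub $1$ if that hub is empty, and stores its home otherwise. Let $k_s$ be the conditional expected number of clients that are at home while hub $1$ is empty. For $s\ge t_1$,
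$$P_s-k_s\le\mathbb E[y_s\mid\mathcal F_s]\le P_s-k_s+0.01,\qquad k_s\ge pP_se^{-2D_s}.\tag{14}$$
The last inequality uses independence and $1-x\ge e^{-2x}$ for $0\le x\le\eta$.

A client that stores hub $1$ is at home, is wandering, or is alone at hub $1$. At most one client is of the last kind, and only in an unguarded round. For $t\ge t_1+M$, this gives
$$D_t\le\frac1M\sum_{s\in I_t}k_s+0.01+2\eta+\frac1L\le\frac1M\sum_{s\in I_t}k_s+\frac12.\tag{15}$$

**Step 4) A drift argument.** Weight each stored home by its remaining time in memory:
$$\Phi_t=\frac1{M^2}\sum_{s\in I_t}(s-t+M+1)\,y_s.$$
Since $P_t=M^{-1}\sum_{s\in I_t}y_s$, we have $\Phi_t\le P_t\le Q$ and
$$\Phi_{t+1}-\Phi_t=(y_t-P_t)/M.$$

Let $t_1\le t\le t'\le t+2M$, and put $K(t,t')=M^{-1}\sum_{s=t}^{t'-1}k_s$. By (14) and Step 1,
$$-K(t,t')-\frac1L\le\Phi_{t'}-\Phi_t\le-K(t,t')+0.03.\tag{16}$$

We claim that $\Phi_t\ge1+1/p$ implies $K(t,t+2M)\ge e^{-2}$. Suppose not, and let $t+M\le s<t+2M$. Then (16) gives $P_s\ge\Phi_s\ge1/p$, and (15) gives $D_s\le1$. By (14), each of these $M$ rounds has $k_s\ge e^{-2}$, a contradiction.

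Thus $\Phi$ falls by at least $0.1$ over $2M$ rounds whenever it starts at $1+1/p$ or more. It never rises by more than $0.03$ within $2M$ rounds. It follows that $\Phi_t\le2+1/p$ for all $t\ge t_1+20QM$.

The newest $\lceil M/2\rceil$ rounds have weight at least $1/(2M)$ in $\Phi_t$, so
$$P_t\le2\Phi_t+2\Phi_{t-\lfloor M/2\rfloor}.$$
Since $t_1+20QM+M\le MW$, we obtain $P_t\le8+4/p$ for $MW\le t\le T^*$.

The event excluded in Step 1 adds at most $2QL^{-2}$ to $\mathbb E[P_t]$. By (11),
$$\rho_t=O\Big(\frac1{pQ}\Big)=O\Big(\frac{\ell\,n^{28}}L\Big).$$
Finally, $W=O(nL)$, $n\le\ln^3W$ and $T^*\ge\exp(M/W^5)$. This proves the theorem. ∎

## References

[1] M. Hong and A. Garcia, "Mechanism design for base station association and resource allocation in downlink OFDMA network," arXiv:1204.6105, 2012.

[2] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. IEEE FOCS*, 2002.

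[3] M. Goemans, V. Mirrokni, and A. Vetta, "Sink equilibria and convergence," in *Proc. IEEE FOCS*, 2005.

[4] Y. Bachrach, V. Syrgkanis, É. Tardos, and M. Vojnović, "Strong price of anarchy and coalitional dynamics," arXiv:1307.2537, 2013.

[5] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth, "Regret minimization and the price of total anarchy," in *Proc. ACM STOC*, 2008.

[6] P. Dütting and T. Kesselheim, "Best-response dynamics in combinatorial auctions with item bidding," arXiv:1607.04149, 2016.

[7] R. Konda, R. Chandan, and J. Marden, "Quality of non-convergent best response processes in multi-agent systems through sink equilibrium," arXiv:2405.20426, 2024.

[8] J. Vondrák, "Optimal approximation for the submodular welfare problem in the value oracle model," in *Proc. ACM STOC*, 2008.

[9] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[10] D. Oyama, W. H. Sandholm, and O. Tercieux, "Sampling best response dynamics and deterministic equilibrium selection," *Theoretical Economics*, vol. 10, 2015.

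[11] M. Mitzenmacher, "How useful is old information?," *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, 2000.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[13] G. Kozma and W. Samotij, "Lower tails via relative entropy," arXiv:2104.04850, 2021.

[14] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," in *Proc. IEEE FOCS*, 2011.
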